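# Minimal Itakura-Saito distance under a degree constraint: a sharp bound by canonical correlations

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how well a power spectrum can be approximated, in the Itakura-Saito distance, by a model with $d$ states. Consider an $m$-channel process whose spectral density satisfies the Szegö condition, and let $\sigma_1\ge\sigma_2\ge\dots$ be the canonical correlations between its past and future. If $\sigma_{d+1}<1$, we construct a stable model with at most $d$ states whose distance is at most $-\sum_{k=d+1}^{d+m}\log(1-\sigma_k^2)$. The density need not be rational, bounded or coercive. For every $d$ and $m$, the bound is the exact worst case under given upper bounds on these $m$ correlations.**

**The state of the model is updated recursively from the data. It nevertheless predicts the future as well, in worst-case relative mean square error, as any $d$ linear statistics of the past. With $mn$ more states the model also matches the covariances up to lag $n$. When $\sigma_1<1$, the minimal distance itself is shown to equal the value of an entropy problem with an inertia constraint.**

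## I. Introduction

Enqvist and Karlsson [1] select, among the spectra with given covariances, the one closest to a prior in the Itakura-Saito distance $D$. A rational prior gives a rational solution, and its degree is controlled by that of the prior and the number of covariances. The method was extended to several channels in [2] and placed in a family of estimators in [3].

These results bound the complexity of the estimate, but they do not say what accuracy a given complexity allows. The error of the interpolant is at most the distance from the true spectrum $\Phi$ to the prior (see Section VII). The basic quantity is therefore the minimal distance $E_d(\Phi)$ from $\Phi$ to the models with $d$ states. For Gaussian processes it is twice the least Kullback-Leibler rate, and finding it is the divergence approximation problem of [4].

Since Akaike [5], model orders have been chosen from the canonical correlations $\sigma_k$ between past and future. The first $d$ canonical variates summarize the past optimally, but in general they cannot be updated recursively. Balanced stochastic truncation [6] builds a model from them, and the error bounds of Green [7] and Wang and Safonov [8] involve all the discarded correlations. Those bounds concern the uniform relative error for rational spectra. For $D$ they give an estimate of order $m(\sum_{k>d}\sigma_k)^2$ when the sum is small.

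Hankel-norm approximation [9], [10] avoids the sum, but it controls an additive error. Converting that error to $D$ brings in the dynamic range of $\Phi$. Closest in spirit to the present work is Hankel-norm approximation of the phase of the spectral factor, proposed by Jonckheere and Helton [11].

In this paper we prove, under the Szegö condition and $\sigma_{d+1}<1$, that

$$E_d(\Phi)\le B_d:=-\sum_{k=d+1}^{d+m}\log(1-\sigma_k^2). \tag{1}$$

Only one correlation per channel appears. For example, if $\sigma_k$ is of order $k^{-a}$, then (1) gives $O(d^{-2a})$ for every $a>0$. A bound by the squared tail sum gives $O(d^{2-2a})$, and only for $a>1$. We also show that (1) is sharp, and for $\sigma_1<1$ we give an exact variational formula for $E_d$.

The main step is an identity that links the prediction errors of recursive filters to the invariant subspaces of a Hankel operator (Lemma 4.1). It uses the geometry of stochastic realization theory [12]. Related identities are known for finite predictors [13] and for Toeplitz determinants on model spaces [14].

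Three further tools are adapted from the literature. They are weighted Hankel approximation [15], the construction behind superoptimal approximation [16], [17], and the maximum entropy principle for contractions [18]. We prove the versions that are needed.

Section II fixes notation, and Section III relates models to recursive filters. The bound is proved in Section IV, the exact formula in Section V, and sharpness in Section VI. Covariance matching and discrimination are treated in Section VII. Sections VIII and IX contain conclusions and open questions.

## II. Background

Let $(y_t)$ be a zero-mean, wide-sense stationary process in $\mathbb R^m$ with covariances $R_k=\mathrm E\{y_{t+k}y_t^T\}$ and spectral density $\Phi\sim\sum_kR_kz^k$. Here $z=e^{i\theta}$ acts as the delay, and $\int$ denotes the normalized integral over the unit circle. We assume throughout the *Szegö condition* $\log\det\Phi\in L_1$. A density is *coercive* if it is bounded below by $\varepsilon I$ for some $\varepsilon>0$.

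Let $\mathcal H$ be the real Hilbert space spanned by the components of the $y_t$, and let $U$ be the unitary shift $Uy_t=y_{t+1}$. The past, future and present are the closed spans

$$\mathcal P=\operatorname{span}\{y_t:t<0\},\qquad \mathcal F=\operatorname{span}\{y_t:t\ge0\},\qquad \mathcal Y=\operatorname{span}\{y_0\}.$$

We write $P_{\mathcal X}$ for orthogonal projection onto $\mathcal X$, and $\operatorname{Var}(f|\mathcal X)=\|f-P_{\mathcal X}f\|^2$. For a bounded operator $T$, put $s_k(T)=\inf\{\|T-T'\|:\operatorname{rank}T'<k\}$. The *canonical correlations* are

$$\sigma_k=s_k(P_{\mathcal P}|_{\mathcal F}).$$

This operator need not be compact.

The following facts are classical [12], [19]. There is an outer factor $W=\sum_{k\ge0}W_kz^k$, invertible in the open disc, such that $\Phi=WW^*$ and $y_t=\sum_kW_ke_{t-k}$ with orthonormal innovations $e_t$. The optimal one-step error covariance $\Sigma=W_0W_0^T$ satisfies $\log\det\Sigma=\int\log\det\Phi$. Elements of $\mathcal H$ correspond to row functions $a$ with squared norm $\int a\Phi a^*$, and $a$ lies in $\mathcal P$ exactly when $aW$ has entries in $zH^2$. The time-reversed process has orthonormal innovations $\bar e_t$, and

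$$\mathcal P^\perp=\operatorname{span}\{e_t:t\ge0\},\qquad \mathcal F^\perp=\operatorname{span}\{\bar e_t:t<0\}.$$

Let $\mathbb H$ be the Hardy space of series $g=\sum_{k\ge0}g_kz^k$ with $g_k\in\mathbb R^m$, and let $S$ be multiplication by $z$. A closed subspace $M$ is *invariant* if $SM\subset M$. We identify $g$ with $\sum g_k^Te_k\in\mathcal P^\perp$, where $S$ acts as $U$, or with $\sum g_k^T\bar e_{-1-k}\in\mathcal F^\perp$, where $S$ acts as $U^{-1}$. Then

$$H=P_{\mathcal P^\perp}|_{\mathcal F^\perp}=\big[\mathrm E\{e_i\bar e_{-1-j}^T\}\big]_{i,j\ge0}$$

is a block Hankel operator on $\mathbb H$, that is, $HS=S^*H$.

*Lemma 2.1:* Let $k_0=\dim(\mathcal P\cap\mathcal F)$. Then $\sigma_k=1$ for $k\le k_0$. If $k_0$ is finite, then $s_j(H)=\sigma_{k_0+j}$ for all $j$.

*Proof:* Put $N=P_{\mathcal P}|_{\mathcal F}$ and $T=P_{\mathcal P^\perp}|_{\mathcal F}$. Then $T^*T=I-N^*N$ and $TT^*=I-HH^*$. Moreover, $\ker T=\mathcal P\cap\mathcal F$ and $\ker T^*=\mathcal P^\perp\cap\mathcal F^\perp=0$. By the polar decomposition of $T$, the operator $N^*N$ is unitarily equivalent to $I_{k_0}\oplus HH^*$. ■

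A *weight* is a bounded measurable $m\times m$ matrix function $\Omega\ge0$ on the circle with real Fourier coefficients. Its Toeplitz operator on $\mathbb H$ is defined by $\langle T_\Omega g,g\rangle=\int g^*\Omega g$.

If $\log\det\Omega\in L_1$, then $\Omega=V^*V$ for an outer $V\in H^\infty$ with real coefficients, and $\log\det V(0)^2=\int\log\det\Omega$ [19]. Writing $\mathbf V$ for multiplication by $V$, we have $T_\Omega=\mathbf V^*\mathbf V$. The operator $\mathbf V$ is invertible if $\Omega$ is coercive.

For a weight $\Omega\le I$, define the entropy

$$J(\Omega)=-\int\log\det(I-\Omega)\in[0,\infty].$$

It is convex and, by Fatou's lemma, lower semicontinuous in $L_2$. Hence it is weakly lower semicontinuous.

Finally, $\kappa(\Delta)$ denotes the largest dimension of a subspace on which the self-adjoint operator $\Delta$ is negative definite. The condition $\kappa\le d$ is preserved under weak operator limits.

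## III. Models and memories

### A. Itakura-Saito distance

The multichannel distance is

$$D(\Phi,\Psi)=\int\left[\operatorname{tr}(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-m\right].$$

Let $\mathfrak M_d$ be the set of spectral densities of the real innovation models

$$\hat x_{t+1}=F\hat x_t+Bw_t,\qquad \hat y_t=C\hat x_t+w_t \tag{2}$$

with at most $d$ states. Here $w$ is white with covariance $\Lambda>0$, the eigenvalues of $F$ lie in the open unit disc, and those of $A=F-BC$ lie in the closed disc. These are the full-rank rational spectral densities of McMillan degree at most $2d$ [12].

Such a density is $\Psi=K^{-1}\Lambda K^{-*}$, with whitening filter

$$K=I-CG,\qquad G=z(I-zA)^{-1}B.$$

Since $\det K=\det(I-zF)/\det(I-zA)$, we have $\int\log|\det K|=0$. Put $\Sigma_K=\int K\Phi K^*$. If this integral diverges, then $D(\Phi,\Psi)=\infty$. Otherwise

$$D(\Phi,\Psi)=\operatorname{tr}(\Lambda^{-1}\Sigma_K)-m+\log\frac{\det\Lambda}{\det\Sigma}\ \ge\ \log\frac{\det\Sigma_K}{\det\Sigma}, \tag{3}$$

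with equality for $\Lambda=\Sigma_K$.

### B. Memories

Call a finite-dimensional subspace $\mathcal X\subset\mathcal P$ a *memory* if

$$U\mathcal X\subset\mathcal X+\mathcal Y.$$

Thus a memory is a summary of the past that can be updated from itself and the new observation. Let $\Sigma_{\mathcal X}\ge\Sigma$ be the covariance of $y_0-P_{\mathcal X}y_0$.

*Proposition 3.1:* Every memory of dimension at most $d$ determines a model $\Psi_{\mathcal X}\in\mathfrak M_d$ with

$$D(\Phi,\Psi_{\mathcal X})=\log\det\Sigma_{\mathcal X}-\log\det\Sigma. \tag{4}$$

Conversely, for every $\Psi\in\mathfrak M_d$ there is such a memory with $D(\Phi,\Psi_{\mathcal X})\le D(\Phi,\Psi)$.

*Proof:* Let the components of $x_0$ be a basis of $\mathcal X$, and put $x_t=U^tx_0$. Then $x_{t+1}=Ax_t+By_t$ for some $A$ and $B$. Hence $x_0$ corresponds to $G=z(I-zA)^{-1}B$, whose rows are linearly independent.

Suppose that $v^*A=\lambda v^*$ with $v\ne0$ and $|\lambda|>1$. Since $v^*GW=zv^*BW/(1-\lambda z)$ is analytic in the disc, $v^*BW(1/\lambda)=0$. Then $v^*B=0$ and $v^*G=0$, a contradiction.

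Write $P_{\mathcal X}y_0=Cx_0$ and $F=A+BC$. The covariance $X>0$ of $x_0$ satisfies

$$X=FXF^T+B\Sigma_{\mathcal X}B^T. \tag{5}$$

If $v^*F=\lambda v^*$ with $|\lambda|\ge1$, then (5) gives $v^*B=0$. Hence $v^*A=\lambda v^*$ and $v^*G=0$, so $v=0$. Thus (2) with $\Lambda=\Sigma_{\mathcal X}=\Sigma_K$ defines $\Psi_{\mathcal X}\in\mathfrak M_d$, and (3) gives (4).

For the converse we may assume that $\Sigma_K$ is finite and that $(C,A)$ is observable. The rows of $CG=I-K$ belong to $\mathcal H$. By observability and the relation $CA^{k+1}G=z^{-1}CA^kG-CA^kB$, so do the rows of $G$.

The entries of $GW$ are therefore square integrable. They are also functions in $zH^2$ divided by the outer polynomial $\det(I-zA)$, so they lie in $zH^2$ by Smirnov's theorem. Hence the rows of $G$ span a memory with $\Sigma_{\mathcal X}\le\Sigma_K$. Now use (3) and (4). ■

When $A$ is stable, $\Psi_{\mathcal X}$ is the maximum entropy spectrum for the covariance of $(x_0,y_0)$, as in [20]. Choosing a memory thus amounts to choosing the filter bank in that method.

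## IV. Itakura-Saito approximation with a degree constraint

The problem under study is

$$E_d(\Phi)=\left[\begin{array}{ll}\inf\limits_\Psi & D(\Phi,\Psi)\\ \text{s.t.} & \Psi\in\mathfrak M_d\end{array}\right]. \tag{6}$$

*Theorem 4.1:* Let $\Phi$ satisfy the Szegö condition and let $\sigma_{d+1}<1$. Then there is a memory $\mathcal X$ of dimension at most $d$ such that

$$D(\Phi,\Psi_{\mathcal X})\le-\sum_{k=d+1}^{d+m}\log(1-\sigma_k^2) \tag{7}$$

and

$$\operatorname{Var}(f|\mathcal X)\le\frac{\operatorname{Var}(f|\mathcal P)}{1-\sigma_{d+1}^2}\qquad\text{for all }f\in\mathcal F. \tag{8}$$

No subspace of $\mathcal P$ of dimension at most $d$, whether a memory or not, satisfies (8) with a smaller constant.

*Remark 4.1:* The bounds do not involve $\sigma_1,\dots,\sigma_d$, which may equal one. The last assertion holds for each individual process. In the criterion (8), therefore, recursive updating costs nothing.

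The proof uses four lemmas. The first turns invariant subspaces into memories. We write $[T]_{00}$ for the compression of an operator on $\mathbb H$ to the constant functions.

*Lemma 4.1:* Let $k_0<\infty$, and let $M\subset\mathbb H\cong\mathcal F^\perp$ be invariant, of codimension $c<\infty$, with $\|HP_M\|<1$. Put

$$\mathcal S=\mathcal H\ominus M,\qquad \mathcal X=\mathcal P\cap\mathcal S,\qquad \Delta=I-HP_MH^*.$$

Then $\mathcal X$ is a memory of dimension at most $k_0+c$. For $f\in\mathcal F$ and $\xi=P_{\mathcal P^\perp}f$,

$$\operatorname{Var}(f|\mathcal X)=\langle\Delta^{-1}\xi,\xi\rangle. \tag{9}$$

In particular, $D(\Phi,\Psi_{\mathcal X})=\log\det[\Delta^{-1}]_{00}$.

*Proof:* The space $\mathcal S$ contains $\mathcal F$ with codimension $c$, which gives the dimension bound. Since $U^{-1}M\subset M$, we have $U\mathcal S\subset\mathcal S$. As $\mathcal Y\subset\mathcal S$, it follows that

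$$U\mathcal X\subset(\mathcal P+\mathcal Y)\cap\mathcal S=\mathcal X+\mathcal Y.$$

The operator $T=P_{\mathcal P^\perp}|_{\mathcal S}$ has kernel $\mathcal X$, and $TT^*=\Delta$ is invertible. Hence $f-P_{\mathcal X}f=T^*\Delta^{-1}Tf$ for $f\in\mathcal S$, which proves (9).

For $f=a^Ty_0$, the vector $\xi$ is the constant $W_0^Ta$. So $\Sigma_{\mathcal X}=W_0[\Delta^{-1}]_{00}W_0^T$, and (4) applies. ■

The next lemma is a weighted Adamyan-Arov-Krein theorem; compare [15]. We use the real, finite-rank, multichannel case of that theorem [9], [10]: if $H$ is a real block Hankel operator of finite rank, there is a real block Hankel operator $\hat H$ of rank at most $c$ with $\|H-\hat H\|=s_{c+1}(H)$.

*Lemma 4.2:* Let $H$ be any bounded Hankel operator on $\mathbb H$, and let $\Omega$ be a weight with $\kappa(T_\Omega-HH^*)\le c$. Then there is an invariant $M$ of codimension at most $c$ with $HP_MH^*\le T_\Omega$.

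*Proof:* We first show that the conclusion passes to limits. Suppose that $H_\nu P_{M_\nu}H_\nu^*\le T_\nu$, where the $M_\nu$ are invariant of codimension at most $c$. Suppose also that $H_\nu^*\to H^*$ strongly and $T_\nu\to T$ weakly.

Along a subsequence, $I-P_{M_\nu}$ converges weakly to an operator $Z$ with $0\le Z\le I$ and rank at most $c$. Then $H(I-Z)H^*\le T$. For $M=\ker Z$ we have $P_M\le I-Z$, so $HP_MH^*\le T$. A vector $g$ lies in $M$ exactly when $\operatorname{dist}(g,M_\nu)\to0$, and hence $M$ is invariant.

Now let $\Omega=I$, so that $s_{c+1}(H)\le1$. Write $H=[h_{i+j}]$. Replacing $h_k$ by $\rho^kh_k$, with $0<\rho<1$, multiplies $H$ on both sides by the contraction $\operatorname{diag}(\rho^iI)$. The new sequence decays geometrically, so it can be truncated with arbitrarily small error in norm.

This gives finite-rank Hankel operators with $H_\nu^*\to H^*$ strongly and $s_{c+1}(H_\nu)\le1+1/\nu$. The kernel $M_\nu$ of the approximant $\hat H_\nu$ is invariant, has codimension at most $c$, and satisfies $\|H_\nu P_{M_\nu}\|\le1+1/\nu$. Passing to the limit settles this case.

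If $\Omega$ is coercive, write $T_\Omega=\mathbf V^*\mathbf V$. Since $\mathbf V^{-1}$ commutes with $S$, the operator $H'=\mathbf V^{-*}H$ is Hankel, and $\kappa(I-H'H'^*)\le c$. The previous case gives $H'P_MH'^*\le I$, which is the claim.

For general $\Omega$, apply this to $\Omega+I/\nu$ and pass to the limit again. ■

We next need a weight of small entropy. The construction follows Treil's approach to superoptimal approximation [17]; see also [16].

*Lemma 4.3:* Let $\Gamma\ge0$ be a bounded operator on $\mathbb H$, put $\lambda_k=s_k(\Gamma)$, and assume that $\lambda_{c+1}<1$. Then there is a weight $\Omega\le\lambda_{c+1}I$ with

$$\kappa(T_\Omega-\Gamma)\le c,\qquad J(\Omega)\le-\sum_{j=1}^m\log(1-\lambda_{c+j}).$$

*Proof:* Assume first that $\Gamma$ has finite rank, and fix $0<\delta<1$. The idea is to lower the weight in stages, each time leaving it unchanged in the directions of the null vectors already found.

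At stage $k$ we have numbers $t_0\ge t_1\ge\dots\ge t_k>\delta$ and functions $g_1,\dots,g_k\in\mathbb H$ whose values are linearly independent almost everywhere. Let $\Pi_j(z)$ be the projection of $\mathbb C^m$ onto the orthogonal complement of $g_1(z),\dots,g_j(z)$, with $\Pi_0=I$. For $\delta\le\tau\le t_k$, put

$$\Omega_\tau=\sum_{j=1}^kt_j(\Pi_{j-1}-\Pi_j)+\tau\Pi_k,\qquad N_\tau=T_{\Omega_\tau}-\Gamma.$$

The induction hypothesis is

$$\kappa(N_{t_k})\le c,\qquad N_{t_k}g_j=0,\qquad t_j\le\lambda_{c+j}\quad(1\le j\le k).$$

It holds at stage $0$ for large $t_0$. Since $\Pi_kg_j=0$, the $g_j$ lie in the kernel of every $N_\tau$.

If $k=m$, stop. Otherwise let $t$ be the smallest $\tau\in[\delta,t_k]$ with $\kappa(N_\tau)\le c$. If $t=\delta$, stop with the weight $\Omega_\delta$.

Suppose that $t>\delta$. For $\delta\le\tau<t$, the operator $N_\tau$ is negative definite on a subspace of dimension $c+1$. Adding the null vectors $g_1,\dots,g_k$ gives a subspace of dimension $c+k+1$ on which

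$$\langle\Gamma g,g\rangle\ge\langle T_{\Omega_\tau}g,g\rangle\ge\tau\|g\|^2.$$

By the minimax principle $\tau\le\lambda_{c+k+1}$, and hence $t\le\lambda_{c+k+1}$.

We claim that some $g\in\ker N_t$ has $\Pi_kg\not\equiv0$. Otherwise $\ker N_t$ lies in the kernel of every $N_\tau$. The operator $N_t$ is a finite-rank perturbation of an invertible one, so it is invertible on $(\ker N_t)^\perp$. Then $\kappa(N_\tau)$ is constant for $\tau$ near $t$, contrary to the choice of $t$.

For this $g$, some maximal minor of $[g_1\ \cdots\ g_k\ g]$ is nonzero on a set of positive measure. The minor belongs to a Hardy class, so it is nonzero almost everywhere. Taking $g_{k+1}=g$ and $t_{k+1}=t$ completes the induction step.

The procedure ends with a weight satisfying $\kappa(T_\Omega-\Gamma)\le c$. Its $j$th largest eigenvalue is a constant not exceeding $\max(\lambda_{c+j},\delta)$.

For general $\Gamma$, apply this with $\delta=1/\nu$ to the compression $\Gamma_\nu$ of $\Gamma$ to polynomials of degree below $\nu$. We have $s_k(\Gamma_\nu)\le\lambda_k$, and $\Gamma_\nu\to\Gamma$ strongly. A subsequence of the resulting weights converges weak-$*$. The limit has the stated properties, by the semicontinuity of $\kappa$ and $J$. ■

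*Lemma 4.4:* Let $\Delta$ be positive and invertible on $\mathbb H$, and let $\Omega\le I$ be a weight with $\Delta\ge T_{I-\Omega}$. Then $\log\det[\Delta^{-1}]_{00}\le J(\Omega)$.

*Proof:* We may assume that $J(\Omega)<\infty$ and write $I-\Omega=V^*V$ with $V$ outer. A constant $\xi$ equals $\mathbf V^*\zeta$ for the constant $\zeta=V(0)^{-T}\xi$. Hence

$$\langle\Delta^{-1}\xi,\xi\rangle=\sup_g\{2\langle\xi,g\rangle-\langle\Delta g,g\rangle\}\le\sup_g\{2\langle\zeta,Vg\rangle-\|Vg\|^2\}\le|\zeta|^2.$$

Thus $[\Delta^{-1}]_{00}\le V(0)^{-1}V(0)^{-T}$, and the right-hand side has log-determinant $J(\Omega)$. ■

*Proof of Theorem 4.1:* By Lemma 2.1, $k_0\le d$. With $c=d-k_0$ we have $s_{c+j}(HH^*)=\sigma_{d+j}^2$. Lemma 4.3 gives a weight with

$$\Omega\le\sigma_{d+1}^2I,\qquad \kappa(T_\Omega-HH^*)\le c,\qquad J(\Omega)\le B_d.$$

Lemma 4.2 then gives an invariant $M$ of codimension at most $c$ such that

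$$\Delta=I-HP_MH^*\ge T_{I-\Omega}\ge(1-\sigma_{d+1}^2)I.$$

Let $\mathcal X$ be the memory of Lemma 4.1. Its dimension is at most $d$, and (7) follows from Lemma 4.4. Since $\|\xi\|^2=\operatorname{Var}(f|\mathcal P)$, the identity (9) gives (8).

Finally, let $\mathcal X'\subset\mathcal P$ be any subspace of dimension at most $d$. Then $\mathcal F\cap\mathcal X'^\perp$ has codimension at most $d$ in $\mathcal F$, so the supremum of $\|P_{\mathcal P}f\|$ over its unit vectors is at least $\sigma_{d+1}$. These vectors satisfy $\operatorname{Var}(f|\mathcal X')=1$ and $\operatorname{Var}(f|\mathcal P)=1-\|P_{\mathcal P}f\|^2$. The constant in (8) can therefore not be lowered. ■

The same bound holds for approximation in the first argument of $D$, which is the order used in [1].

*Corollary 4.1:* If $\Phi$ is bounded and coercive, there is a $\Psi\in\mathfrak M_d$ with $D(\Psi,\Phi)\le B_d$.

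*Proof:* The components of the $y_t$ form a Riesz basis of $\mathcal H$, so $\sigma_1<1$. The dual basis is a stationary process with density $\Phi^{-1}$, past $\mathcal F^\perp$ and future $\mathcal P^\perp$. By Lemma 2.1 it has the same canonical correlations.

Theorem 4.1 gives $\Psi'\in\mathfrak M_d$ with $D(\Phi^{-1},\Psi')\le B_d$. Since this distance is finite, $\Psi=\Psi'^{-1}$ is integrable. It has the same McMillan degree as $\Psi'$, and $D(\Psi,\Phi)=D(\Phi^{-1},\Psi')$. ■

## V. Relation to a minimum entropy problem

Theorem 4.1 uses one particular weight. Optimizing over all weights gives the minimal distance exactly. The hypothesis $\sigma_1<1$ below holds for every bounded and coercive density.

*Theorem 5.1:* Let $\Phi$ satisfy the Szegö condition and let $\sigma_1<1$. Then, for every $d\ge0$,

$$E_d(\Phi)=\left[\begin{array}{ll}\min\limits_\Omega & -\displaystyle\int\log\det(I-\Omega)\\[2mm] \text{s.t.} & 0\le\Omega\le I,\quad \kappa(T_\Omega-HH^*)\le d\end{array}\right], \tag{10}$$

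and the infimum in (6) is attained.

*Remark 5.1:* Problem (10) contains no rational functions and no stability constraint. The model order appears only as a count of negative eigenvalues. The second half of the proof is a form of the maximum entropy principle of [18].

*Proof:* Here $k_0=0$ and $\|H\|=\sigma_1<1$. The feasible set of (10) is weak-$*$ compact and contains $\sigma_1^2I$, so the minimum is finite and attained. Applying Lemmas 4.2, 4.1 and 4.4 to a minimizer gives a model in $\mathfrak M_d$ whose distance is at most that minimum.

By Proposition 3.1, it remains to find, for each memory $\mathcal X$ of dimension at most $d$, a feasible weight with $J(\Omega)\le D(\Phi,\Psi_{\mathcal X})$.

The closed space $\mathcal S=\mathcal F+\mathcal X$ satisfies $U\mathcal S\subset\mathcal S$ and $\mathcal P\cap\mathcal S=\mathcal X$. Thus $M=\mathcal S^\perp$ is invariant, has codimension at most $d$ in $\mathcal F^\perp$, and produces $\mathcal X$ in Lemma 4.1. For $g\in\mathbb H\cong\mathcal P^\perp$, put

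$$\|g\|_\Delta^2=\langle\Delta g,g\rangle=\|P_{\mathcal S}g\|^2.$$

Then

$$\|Sg\|_\Delta=\|P_{\mathcal S}Ug\|\ge\|P_{U\mathcal S}Ug\|=\|g\|_\Delta. \tag{11}$$

Let $\iota:\mathbb R^m\to\mathbb H$ be the inclusion of the constants, and set

$$L=\Delta^{-1}\iota\,[\Delta^{-1}]_{00}^{-1/2}.$$

We view $L$ as a matrix power series, with $L(0)=[\Delta^{-1}]_{00}^{1/2}$. In the inner product defined by $\Delta$, its columns are orthonormal and orthogonal to $S\mathbb H$. Every $g$ can be written as $g=Lc_0+Sg'$ with $c_0\in\mathbb R^m$, and (11) gives

$$\|g\|_\Delta^2=|c_0|^2+\|Sg'\|_\Delta^2\ge|c_0|^2+\|g'\|_\Delta^2.$$

Repeating the argument yields $g=L\sum_kc_kz^k$ as formal power series, with $\sum_k|c_k|^2\le\|g\|_\Delta^2\le\|g\|^2$. Hence the formal inverse $V=L^{-1}$ is a contractive multiplier of $\mathbb H$, and $\mathbf V^*\mathbf V\le\Delta$.

The weight $\Omega=I-V^*V$ therefore satisfies $0\le\Omega\le I$ and $T_\Omega\ge HP_MH^*$. Since $HH^*-HP_MH^*$ has rank at most $d$, this weight is feasible. By Jensen's inequality and Lemma 4.1,

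$$J(\Omega)=-\int\log|\det V|^2\le-\log\det V(0)^2=\log\det[\Delta^{-1}]_{00}=D(\Phi,\Psi_{\mathcal X}).$$

■

## VI. Sharpness of the bound

To approach equality in (1), we add to a first-order process a narrow spectral peak that uses up all $d$ states.

*Theorem 6.1:* Let $d\ge0$ and $1>\beta_1\ge\dots\ge\beta_m\ge0$. Over the $m$-channel densities satisfying the Szegö condition,

$$\sup\{E_d(\Phi):\sigma_{d+j}\le\beta_j,\ j=1,\dots,m\}=-\sum_{j=1}^m\log(1-\beta_j^2).$$

The supremum is unchanged if $\Phi$ is restricted to the coercive members of $\mathfrak M_{d+m}$.

*Proof:* Theorem 4.1 gives the upper bound. For the lower bound, let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$. For $\gamma>0$ and $0<\rho<1$, put

$$\Phi_0=\operatorname{diag}\left(|1-\beta_jz|^{-2}\right),\qquad \Phi=\Phi_0+\frac{\gamma}{|1+\rho z|^{2d}}\,u_1u_1^T.$$

This density is coercive and belongs to $\mathfrak M_{d+m}$. It describes a sum of two uncorrelated processes. The first has canonical correlations $\beta_1,\dots,\beta_m$, and the second has at most $d$ nonzero ones. The past and future of the sum are subspaces of those of the pair, so $\sigma_{d+j}\le\beta_j$.

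Since $|1+\rho z|\ge|1+z|/2$,

$$\log\det\Sigma\le\int\log\left(1+4^{d+1}\gamma|1+z|^{-2d}\right).$$

This tends to zero with $\gamma$, uniformly in $\rho$.

Fix $\gamma$ and let $\rho_\nu\uparrow1$. Let $K_\nu$ be whitening filters with at most $d$ states, and let $\Sigma_\nu$ be their error covariances under the corresponding densities. By (3) it suffices to prove that

$$\liminf_\nu\det\Sigma_\nu\ge\prod_j(1-\beta_j^2)^{-1}. \tag{12}$$

We may assume that the determinants converge to a finite limit. Since $\Phi_0$ is coercive, the $K_\nu$ have no poles on the circle, and $\Sigma_\nu\ge\int K_\nu\Phi_0K_\nu^*\ge I$. Thus the $\Sigma_\nu$ are bounded, and the $K_\nu$ are bounded in $H^2$.

Put $a_\nu=\det(I-zA_\nu)$. By the Schur complement formula, $a_\nu$ times any minor of $K_\nu$ is a polynomial of degree at most $d$. Pass to a subsequence along which $\Sigma_\nu$ converges, $K_\nu\to K$ weakly in $H^2$, and

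$$a_\nu\to a=\prod_{i=1}^d(1-\alpha_iz),\qquad|\alpha_i|\le1.$$

Then $K(0)=I$, and $a$ times any minor of $K$ is a polynomial of degree at most $d$. The polynomials $a_\nu K_\nu$ converge, so $K_\nu\to K$ almost everywhere on the circle. Fatou's lemma gives

$$\int K\Phi_0K^*\le\lim_\nu\Sigma_\nu,\qquad \int\frac{|Ku_1|^2}{|1+z|^{2d}}<\infty.$$

By the second inequality, the polynomial vector $aKu_1$ is divisible by $(1+z)^d$. Hence

$$Ku_1=\frac{(1+z)^d}{a}\,u_1.$$

For $i,j\ge2$, the minor with rows $1,i$ and columns $1,j$ is now $K_{11}K_{ij}$. So $(1+z)^dK_{ij}$ is a polynomial of degree at most $d$. As $K_{ij}\in H^2$, it must be constant, and thus $K_{ij}=\delta_{ij}$.

The Poisson formula gives $\int|g|^2|1-\beta z|^{-2}\ge|g(\beta)|^2/(1-\beta^2)$ for $g\in H^2$. Therefore

$$\int K\Phi_0K^*\ge N\operatorname{diag}\left((1-\beta_j^2)^{-1}\right)N^T,\qquad N=\big[K(\beta_1)u_1\ \cdots\ K(\beta_m)u_m\big].$$

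The matrix $N$ is upper triangular, with determinant $(1+\beta_1)^d/a(\beta_1)\ge1$. This proves (12). ■

## VII. Covariance matching and discrimination

We return to the interpolation problem of [1]. Throughout this section $\Phi$ satisfies the Szegö condition.

*Corollary 7.1:* Let $\sigma_{d+1}<1$. For every $n\ge0$ there is a $\hat\Phi\in\mathfrak M_{d+mn}$ that has the covariances $R_0,\dots,R_n$ and satisfies $D(\Phi,\hat\Phi)\le B_d$.

*Proof:* Add the components of $y_{-1},\dots,y_{-n}$ to the memory of Theorem 4.1. The result is again a memory, and the distance (4) does not increase. By (5), its model reproduces the covariance of $(x_0,y_0)$.

For $1\le k\le n$ there is a constant matrix $L_k$ with $L_kG=z^kI$. This identity gives both $y_{-k}=L_kx_0$ and $\hat y_{-k}=L_k\hat x_0$. The covariances therefore agree up to lag $n$. ■

For a bounded, coercive, rational prior $\Psi$, the Itakura-Saito interpolant of $R_0,\dots,R_n$ exists and has the form $\Phi_n=(\Psi^{-1}+Q)^{-1}$. Here $Q$ is a Hermitian pseudo-polynomial of degree at most $n$ [1], [2].

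*Corollary 7.2:* Let $\Phi$ be coercive with $\sigma_{d+1}<1$. There is a prior $\Psi\in\mathfrak M_d$ whose interpolants satisfy, for all $n$,

$$D(\Phi,\Phi_n)+D(\Phi_n,\Psi)\le B_d.$$

*Proof:* Take $\Psi=\Psi_{\mathcal X}$ from Theorem 4.1. Since $\Phi$ is coercive and $\Sigma_K$ is finite, $K$ has no poles on the circle. Hence $\Psi$ is coercive. Direct expansion gives

$$D(\Phi,\Psi)-D(\Phi,\Phi_n)-D(\Phi_n,\Psi)=-\int\operatorname{tr}\,Q(\Phi-\Phi_n),$$

which vanishes because the covariances match. ■

Thus one prior controls both the estimation error and the distance from the covariance data to the prior. The latter is the quantity used for discrimination in [1]. There is also a statement for finite samples.

*Corollary 7.3:* Let $y$ be Gaussian with $\sigma_{d+1}<1$. Let $p_N$ and $q_N$ be the Gaussian laws of $N$ consecutive observations under $\Phi$ and under the model of Theorem 4.1. Then, for every $N$, their Kullback-Leibler divergence satisfies

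$$I_{\mathrm{KL}}(p_N,q_N)\le NB_d/2.$$

The two error probabilities of any test between them sum to at least $1-\frac12\sqrt{NB_d}$.

*Proof:* Adjoin $x_0$, which has the same law in both cases, and use the chain rule. Under the model, $y_t$ has conditional mean $Cx_t$ and covariance $\Sigma_{\mathcal X}$ given $(x_0,y_0,\dots,y_{t-1})$.

Under the true law, $y_t-Cx_t$ has covariance $\Sigma_{\mathcal X}$, and the conditional covariance of $y_t$ is at least $\Sigma$. Each step therefore contributes at most half of (4). Discarding $x_0$ cannot increase the divergence. The last claim is Pinsker's inequality. ■

For an individual process, $E_d$ may be smaller than $B_d$. Canonical correlations over a finite horizon give a bound from below.

*Proposition 7.1:* Let $\sigma_{1,N}\ge\dots\ge\sigma_{mN,N}$ be the canonical correlations between $\mathcal P$ and $Y=(y_0,\dots,y_{N-1})$. Then

$$E_d(\Phi)\ge-\frac1N\sum_{k>d}\log(1-\sigma_{k,N}^2).$$

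*Proof:* Let $\mathcal X$ be a memory of dimension at most $d$, and write $\operatorname{Cov}(Y|\mathcal X)$ for the covariance of $Y-P_{\mathcal X}Y$. Since $U^t\mathcal X\subset\mathcal X+\operatorname{span}\{y_0,\dots,y_{t-1}\}$, successive conditioning gives

$$\det\operatorname{Cov}(Y|\mathcal X)\le(\det\Sigma_{\mathcal X})^N,\qquad \det\operatorname{Cov}(Y|\mathcal P)=(\det\Sigma)^N.$$

Divide both conditional determinants by $\det\operatorname{Cov}Y$. The first quotient is at least $\prod_{k\le d}(1-\sigma_{k,N}^2)$, and the second equals $\prod_k(1-\sigma_{k,N}^2)$. Take their ratio and use Proposition 3.1. ■

## VIII. Conclusions

Under the Szegö condition and $\sigma_{d+1}<1$, the Itakura-Saito distance from an $m$-channel spectrum to the models with $d$ states is bounded in terms of $m$ canonical correlations. The bound is the exact worst case, and it carries over to covariance interpolants. The state that achieves it is also a minimax optimal linear summary of the past. When $\sigma_1<1$, the minimal distance is the value of the entropy problem (10).

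## IX. Future works

The model of Theorem 4.1 need not minimize $D$ for a given spectrum, and the inertia constraint in (10) is not convex in general. No efficient algorithm for the exact minimizer is claimed here. It would be useful to know whether a relaxation of (10) gives models that are nearly optimal for each individual spectrum.

Corollary 7.1 spends $mn$ additional states on exact covariance matching. The sharp trade-off between the degree, the number of matched covariances and the distance remains to be found.
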